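# On the Energy Complexity and Inequivalence of Stochastic Computing-based Neural Networks and Binary Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic computing-based neural networks (SCNNs) and binary neural networks (BNNs) are built from the same gates and counters. Wang et al. proved that both are universal approximators with one hidden layer, and argued that they have the same energy complexity. This leaves open how much energy a given target function requires.

We answer this for every periodic Lipschitz target on the unit cube. Up to polynomial factors and a constant factor in the accuracy, the minimum energy of a one-hidden-layer SCNN is the square of the target's approximate Fourier $\ell_1$ norm. The lower bound allows any stream length, any activation functions and unbounded output weights. It follows that a BNN reading ordinary fixed-point digits is never more than polynomially worse on these targets, but can be exponentially better. At constant accuracy, an explicit function of $n$ variables has BNN energy $O(n^3\log^3 n)$, while its SCNN energy is $2^n$ up to polynomial factors.

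## 1 Introduction

Multiplication is one of the main costs of a neural network in hardware. SCNNs reduce it to an XNOR gate by representing numbers as random bit-streams. BNNs do the same by restricting inputs and weights to two values.

Wang et al. [1] compared the two designs for networks with $n$ inputs and $N$ hidden neurons. They proved universality, and gave $M>(n+1)^2N^2/(\epsilon^2\delta)$ as a sufficient stream length for error $\epsilon$ with failure probability $\delta$. They also observed that $n$ streams of $M$ bits can be regarded as $nM$ binary inputs, and conversely. From this they concluded that the two designs have the same energy complexity.

Regrouping the bits does preserve the number of gate operations. However, an SCNN must receive independent, identically distributed bits, and the inputs of a BNN need not have this form. How much does the requirement cost? Can longer streams, better activations or larger weights make up for it?

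We determine the cost for each individual target $f$ of period $1/2$. Let $A_\epsilon(f)$ be the least Fourier $\ell_1$ norm of a function within $\epsilon$ of $f$.

1. Every SCNN with error $\epsilon$ and failure probability $\delta$ has energy at least $A_{6\epsilon+4\delta}(f)^2$, up to a logarithmic factor (Theorem 4.1).
2. Energy $(1+A_{\epsilon/4}(f))^2$ times a polynomial suffices for an SCNN, and also for a BNN (Theorems 4.2 and 4.3).
3. BNNs can do exponentially better. An explicit target has polynomial BNN energy and SCNN energy $2^n n^{\pm O(1)}$ (Theorem 4.4).

The lower bound uses the multiplexer of stochastic computing as a proof device. A stream for $(u+v)/2$ can be assembled from bits that each depend on only one of $u$ and $v$. A small network therefore yields a low-rank approximation of the kernel $f((u+v)/2)$, whose singular values are the absolute Fourier coefficients of $f$. The main difficulty is that the output may be arbitrarily large when the network fails. We handle this by truncating each neuron in a way that nearly preserves the rank.

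## 2 Background and Related Work

### 2.1 Stochastic Computing and SCNNs

The standard stochastic number generator compares its input with a fresh random number in each cycle [2]. Bipolar streams are multiplied by XNOR gates and added by counters or multiplexers. It is well known that precision $\epsilon$ takes about $\epsilon^{-2}$ random bits; Manohar [3] compares the resulting costs with deterministic arithmetic. That overhead is polynomial in $1/\epsilon$. The one found here is exponential in the dimension at constant $\epsilon$.

### 2.2 Binary Neural Networks

BNNs use weights $\pm1$ [4]. Yayla et al. [5] showed that one hidden layer is universal on binary inputs but not on unencoded real inputs. Hirtzlin et al. [6] supply BNNs with stochastically binarized inputs. We know of no earlier superpolynomial separation between the two models of [1].

### 2.3 Approximation Rates and Lower Bounds

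Barron [7] obtained small networks by sampling from a Fourier representation, and Bruck and Smolensky [8] did so on the Boolean cube. Our upper bounds use the same sampling.

Lower bounds for depth-two circuits through Hadamard matrices and rank are classical [9, 10], as is the comparison of rank with trace norm [11]. Exponential lower bounds for ordinary shallow networks include those of Eldan and Shamir [12] and of Safran, Reichman and Valiant [13]. The latter also embed the inner product function in a Lipschitz target. Zhu and Ren [14] use a different rank argument to treat arbitrary ridge functions on a cube.

These results concern deterministic neurons. The mean of a stochastic neuron need not be a ridge function: a single neuron with $M=1$ and a parity activation has mean $\prod_j(2x_j-1)$.

## 3 Target Functions and SCNNs

Write $I_n=[0,1]^n$. The letters $C,c$ denote positive absolute constants that may change between uses.

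**Definition 1.** Let $\mathcal P_n$ consist of the continuous functions $f:\mathbb R^n\to[-1,1]$ with period $1/2$ in each variable. For a real function $F(x)=\sum_{k\in\mathbb Z^n}\hat F(k)e^{4\pi\mathrm i k\cdot x}$, put $\|F\|_A=\sum_k|\hat F(k)|$. Define
$$A_\epsilon(f)=\inf\{\|F\|_A:\ \|F-f\|_\infty\le\epsilon\}.$$
We call $f$ *$L$-Lipschitz*, where $L\ge1$, if $|f(x)-f(y)|\le L\|x-y\|_1$.

**Definition 2.** An *SCNN* of width $N$ and stream length $M$ has the following parts.

- *Inputs.* Let $U_{jt}$, for $j\in[n]$ and $t\in[M]$, be independent and uniform on $[0,1]$. Set $X_{jt}(x)=1$ if $U_{jt}\le x_j$, and $X_{jt}(x)=-1$ otherwise. This is the bipolar stream of $2x_j-1$.
- *Weights.* The signs $W_{ijt}$, for $i\in[N]$, $0\le j\le n$ and $t\in[M]$, are independent of each other and of $U$. They have means $w_{ij}\in[-1,1]$. The index $j=0$ is the bias.
- *Output.* For a *pattern* $z\in\{\pm1\}^{n\times M}$, with $z_{0t}=1$, put
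$$S_i=\sum_{j=0}^n\sum_{t=1}^M W_{ijt}z_{jt},\qquad G[z]=\sum_{i=1}^N g_i(S_i),\qquad G(x)=G[X(x)],$$
where the $g_i:\mathbb Z\to\mathbb R$ are arbitrary.

The *energy* is the number of one-bit multiplications, $\mathcal E=N(n+1)M$.

The ideal SCNN of [1], with counters as adders, is the case $g_i(S)=\alpha_i\sigma(\lambda S/M)$, where $\lambda$ undoes the pre-scaling. Our constructions have this form, with $|\alpha_i|\le1$ and the hard sigmoid
$$\sigma(t)=\max(0,\min(1,(t+1)/2)).$$

We use two notions of accuracy:

- **(U)** With probability at least $1-\delta$, $|G(x)-f(x)|\le\epsilon$ for all $x\in I_n$.
- **(R)** For every $x\in I_n$, $\mathbb E(G(x)-f(x))^2\le\epsilon^2$.

Criterion (U) is the guarantee stated in [1, Theorem 4.2]. It depends on how the streams for different inputs are related, which [1] leaves open and the comparator in Definition 2 specifies. Criterion (R) is the usual mean-square one. Section 5.1 treats a weaker criterion.

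Let $H$ be a function on patterns and $T\subseteq[n]\times[M]$. We write $\operatorname{rk}_T H$ for the rank of $H$ as a matrix whose rows are indexed by the bits in $T$ and whose columns are indexed by the other bits. Once $W$ is fixed, the bits in $T$ contribute one of at most $nM+1$ values to each $S_i$. Hence
$$\operatorname{rk}_T G[\cdot]\le\mathcal E\qquad\text{for every }W\text{ and }T.\tag{1}$$

## 4 The Minimum Energy of SCNNs and BNNs

We first prove the lower bound for SCNNs, then match it, and finally turn to BNNs.

### 4.1 Lower Bound for SCNNs

Lemma 1 converts rank into Fourier norm, which is enough for (R). Lemmas 2–4 provide the truncation needed for (U).

Choose $T\subseteq[n]\times[M]$ uniformly, independently of everything else. For $u,v\in I_n$, let $Z(u,v)$ agree with $X(u)$ on $T$ and with $X(v)$ elsewhere. Its bits are independent, and
$$Z(u,v)\ \text{has the law of}\ X((u+v)/2).\tag{2}$$

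**Lemma 1.** *Let $f\in\mathcal P_n$. Let $\Phi$ be a function on patterns, drawn from a finite family independently of $U$. Suppose that*
$$|\mathbb E\Phi(X(x))-f(x)|\le\beta,\qquad \mathbb E\Phi(X(x))^2\le\kappa^2\qquad(x\in I_n).$$
*Suppose also that for every $\Phi$ and $T$ there is an $H$ with $\|H-\Phi\|_\infty\le\gamma$ and $\operatorname{rk}_T H\le R$. Then $A_{\beta+\gamma}(f)^2\le(\kappa+\gamma)^2R$.*

*Proof.* Put $K(u,v)=H(Z(u,v))$. For fixed $(\Phi,T,U)$, this is a kernel of rank at most $R$ on $L^2(I_n)$. Its mean $\bar K$ is a polynomial in $(u,v)$. By (2),
$$|\bar K(u,v)-f((u+v)/2)|\le\beta+\gamma,\qquad \mathbb E\|K\|_{L^2}\le\kappa+\gamma.$$
With braces denoting coordinatewise fractional parts, define
$$F(x)=\int_{I_n}\bar K(u,\{2x-u\})\,du.$$
This function has period $1/2$ and is continuous by dominated convergence. Since $(u+\{2x-u\})/2\equiv x$ modulo $1/2$, we have $\|F-f\|_\infty\le\beta+\gamma$. A change of variables gives
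$$\hat F(k)=\int_{I_n}F(y/2)e^{-2\pi\mathrm i k\cdot y}\,dy=\mathbb E\iint K(u,v)e^{-2\pi\mathrm i k\cdot(u+v)}\,du\,dv.$$

Take a singular value decomposition $K=\sum_{l\le R}\lambda_l\varphi_l(u)\psi_l(v)$. By Cauchy–Schwarz and Parseval, the absolute contributions of the $l$-th term, summed over $k$, are at most $\lambda_l$. Thus
$$\|F\|_A\le\mathbb E\sum_l\lambda_l\le\sqrt R\,\mathbb E\|K\|_{L^2}\le(\kappa+\gamma)\sqrt R.\qquad\square$$

**Lemma 2.** *Let $V$ be a sum of independent $\{0,1\}$-valued variables, with variance $\tau^2$. Let $\ell=\max(1,\lceil\tau/4\rceil)$ and $\Lambda\ge5$. There is a multiple $q$ of $\ell$ such that*
$$\Pr(V=k)\ge\frac1{68\ell}\quad(q\le k<q+\ell),\qquad \Pr(|V-q|>5\ell\Lambda)\le2e^{-\Lambda}.$$

*Proof.* For $|t|\le\pi$ we have $|\mathbb Ee^{\mathrm itV}|\le e^{-2\tau^2\sin^2(t/2)}\le e^{-2\tau^2t^2/\pi^2}$. If $\tau>0$, Fourier inversion therefore bounds every atom of $V$ by $1/\tau$.

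By Chebyshev's inequality, the integers within $2\tau$ of $\mathbb EV$ carry mass at least $3/4$. There are at most $17\ell$ of them. Hence those of probability at least $1/(68\ell)$ carry mass at least $1/2$. They form an interval, because the law of $V$ is log-concave. This interval contains at least $\max(1,\lceil\tau/2\rceil)\ge2\ell-1$ integers, so it contains a block of the required form.

Finally, $|q-\mathbb EV|\le2\tau$. By Bernstein's inequality, except with probability $2e^{-\Lambda}$,
$$|V-q|\le2\tau+\tau\sqrt{2\Lambda}+2\Lambda/3\le5\ell\Lambda.\qquad\square$$

The next lemma is a quantitative form of the classical truncation argument behind the three-series theorem.

**Lemma 3.** *Let $Y_1,\dots,Y_N$ be independent and finitely valued, with $\Pr(|\sum_iY_i-y|>\epsilon)\le1/200$.*

*(a) There are intervals $J_i$ of length $2\epsilon$ with $\Pr(Y_i\notin J_i)\le1/200$.*

*(b) Take any $c_i\in J_i$. Let $\chi_i\in\{0,1\}$ be such that the pairs $(Y_i,\chi_i)$ are independent and $\sum_i\Pr(\chi_i=0)\le1/100$. Put*
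$$\tilde Y_i=c_i+\chi_i(Y_i-c_i)\mathbf 1[|Y_i-c_i|\le4\epsilon].$$
*Then $|\sum_i\mathbb E\tilde Y_i-y|\le4\epsilon$.*

*Proof.* For (a), condition on a most favorable value of the other summands.

For (b), take independent copies $Y_i'$. Lévy's inequality [15, Proposition 2.3] states that $\Pr(\max_i|D_i|>t)\le2\Pr(|\sum_iD_i|>t)$ for independent symmetric $D_i$. It gives
$$\Pr\big(\max_i|Y_i-Y_i'|>2\epsilon\big)\le4/200.$$
If $|Y_i-c_i|>4\epsilon$ for some $i$, consider the first such $i$. With conditional probability at least $199/200$ we have $Y_i'\in J_i$, and then $|Y_i-Y_i'|>2\epsilon$. So such an $i$ exists with probability at most $5/200$. Consequently $\zeta=\sum_i\tilde Y_i-y$ satisfies
$$\Pr(|\zeta|>\epsilon)\le(1+5+2)/200=1/25.$$

Let $\zeta$ have mean $d$ and variance $v$, and put $\rho^2=v+d^2$. Its centered summands are bounded by $b=8\epsilon$. Its third and fourth central moments are therefore at most $bv$ and $3v^2+b^2v$ in absolute value. Expanding around the mean,
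$$\mathbb E\zeta^4\le3\rho^4+4b\rho^3+b^2\rho^2\le(2\rho^2+b\rho)^2.$$
Cauchy–Schwarz now gives $\rho^2\le\epsilon^2+\frac15(2\rho^2+8\epsilon\rho)$. Hence $|d|\le\rho\le4\epsilon$. $\square$

The intervals $J_i$ will depend on the whole pattern, so a careless choice of the centers $c_i$ would destroy the rank bound. We choose centers that use very little information about the bits in $T$.

**Lemma 4.** *Suppose that a deterministic function $\Phi$ satisfies $\Pr_W(|G[z]-\Phi(z)|>\epsilon)\le1/200$ for every pattern $z$. Then for every $T$ there is an $H$ with*
$$\|H-\Phi\|_\infty\le4\epsilon,\qquad \operatorname{rk}_T H\le11\,\mathcal E\ln(200N).$$

*Proof.* Put $\Lambda=\ln(200N)$ and $m=(n+1)M$. Write $z=(z',z'')$, where $z'$ consists of the bits in $T$. Let $V_i$ count the positions in $T$ with $W_{ijt}z_{jt}=1$, and write $S_i=2V_i+S_i''$. The variables $V_i$ and $S_i''$ are independent, and their laws depend only on $z'$ and $z''$, respectively.

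Apply Lemma 2 to $V_i$, obtaining $\ell_i$ and $q_i(z')$. The variance of $V_i$ is $\sum_{(j,t)\in T}(1-w_{ij}^2)/4$, so $\ell_i$ does not depend on $z$. The block lies in $\{0,\dots,|T|\}$, so $q_i(z')$ takes at most $m/\ell_i$ values.

For each such value $q$, let $c_i(q,z'')$ be a median of $g_i(2V+S_i'')$. Here $V$ is uniform on $\{q,\dots,q+\ell_i-1\}$ and independent of $W$.

Now fix $z$. Apply Lemma 3 to the independent variables $Y_i=g_i(S_i)$, with $y=\Phi(z)$. For $q=q_i(z')$, the law of $V$ is at most $68$ times that of $V_i$. Thus
$$\Pr\big(g_i(2V+S_i'')\notin J_i\big)\le68/200<1/2,$$
and so $c_i(q_i(z'),z'')\in J_i$. Use these centers, and take $\chi_i=\mathbf 1[|V_i-q_i(z')|\le5\ell_i\Lambda]$. Lemma 2 gives $\Pr(\chi_i=0)\le1/(100N)$. Therefore $H(z)=\sum_i\mathbb E\tilde Y_i$ is within $4\epsilon$ of $\Phi(z)$.

To bound the rank, condition on $V_i$. For suitable functions $\psi_i$,
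$$\mathbb E\tilde Y_i=\sum_q\mathbf 1[q_i(z')=q]\Big(c_i(q,z'')+\sum_{|k-q|\le5\ell_i\Lambda}\Pr\nolimits_{z'}(V_i=k)\,\psi_i(q,k,z'')\Big).$$
Every term is a function of $z'$ times a function of $z''$. There are at most $(m/\ell_i)(10\ell_i\Lambda+2)\le11m\Lambda$ terms. Summing over $i$ completes the proof. $\square$

**Theorem 4.1 (Lower Bound for SCNNs).** *Let $f\in\mathcal P_n$.*

*(i) An SCNN satisfying (U) with $\epsilon\le1/8$ and $\delta\le1/200$ has*
$$25\,\mathcal E\ln(200N)\ge A_{6\epsilon+4\delta}(f)^2.$$

*(ii) An SCNN satisfying (R) has $(1+\epsilon)^2\mathcal E\ge A_\epsilon(f)^2$.*

*Proof.* For (ii), use (1) and Lemma 1 with $\Phi=G[\cdot]$, $\beta=\epsilon$, $\kappa=1+\epsilon$ and $\gamma=0$.

For (i), let $s_j(z)$ count the entries $+1$ in row $j$ of $z$. Permuting the cycles within a row preserves the law of $W$. Hence the law of $G[z]$ depends only on $s(z)$.

By Fubini's theorem, there is an array $U^*$ with distinct entries in $(0,1)$ for which the conditional failure probability in (U) is at most $\delta$. Under $U^*$, every count vector $s\in\{0,\dots,M\}^n$ is produced by some input $x^s\in I_n$. Define $\Phi(z)=f(x^{s(z)})$. Then $|\Phi|\le1$, and
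$$\Pr_W(|G[z]-\Phi(z)|>\epsilon)\le\delta\qquad\text{for every pattern }z.$$

Now fix $x$ and let $U$ be random again. With probability at least $1-2\delta$, the output $G(x)$ is within $\epsilon$ of both $f(x)$ and $\Phi(X(x))$. Therefore $|\mathbb E\Phi(X(x))-f(x)|\le2\epsilon+4\delta$.

By Lemma 4, we may apply Lemma 1 with $\beta=2\epsilon+4\delta$, $\kappa=1$, $\gamma=4\epsilon$ and $R=11\mathcal E\ln(200N)$. The claim follows because $11(1+4\epsilon)^2\le25$. $\square$

### 4.2 Matching Upper Bound for SCNNs

The Fourier norm can be exponentially large, so an inverse-polynomial bias in each neuron would be too much. The next lemma makes the bias exponentially small with streams of polynomial length.

**Lemma 5.** *Let $k\in\mathbb Z^n$ and $D\ge\max(1,\|k\|_\infty)$, and let $M\ge400n^3D^2$ be even. There are weights $w_1,\dots,w_n$ and a complex measure $\nu_k$ on $[0,1]$, of total variation at most $CnD$, with the following property. If $S$ is the sum formed on a pattern $z$ by the neuron with these weights and bias $w_0=2p-1$, then*
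$$\Big|\int\mathbb E\sigma(S)\,d\nu_k(p)-e^{4\pi\mathrm ik\cdot s(z)/M}\Big|\le CnD\,e^{-M/(8n)}.$$

*Proof.* Set
$$\theta=4\pi nD/M,\qquad \phi_j=2\pi k_j/M,\qquad w_j=\tan\phi_j/\tan\theta.$$
Convexity of the tangent gives $|w_j|\le1/(2n)$. Also, $\cos^{2nM}\theta\ge1-nM\theta^2\ge1/2$.

Write $S=V+2K-M$, where $V$ is the contribution of the inputs and $K\sim\mathrm{Bin}(M,p)$ comes from the bias. For $y=\pm1$,
$$\cos\theta+\mathrm iw_jy\sin\theta=\frac{\cos\theta}{\cos\phi_j}e^{\mathrm iy\phi_j}.$$
Multiplying over all input bits gives
$$\mathbb Ee^{\mathrm i\theta V}=\rho\,e^{4\pi\mathrm ik\cdot s(z)/M},\tag{3}$$
where $\rho\in[1/2,1]$ does not depend on $z$. Moreover, $V$ is even and $|\mathbb EV|\le M/2$. Hoeffding's inequality gives $\Pr(|V|\ge M)\le2e^{-M/(8n)}$.

It remains to produce $e^{\mathrm i\theta V}$ from sigmoids. Let $\xi_q$ be the $q$-th smallest of $M$ independent uniform variables, so that $\Pr(K\ge q)=\Pr(\xi_q\le p)$. In rising factorials, $\mathbb E\xi_q^l=(q)_l/(M+1)_l$. The binomial series then yields
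$$\mathbb E(1-y\xi_q)^{-(M+1)}=(1-y)^{-q}\qquad(|y|<1).$$
Put $a(p)=(pe^{\mathrm i\theta}+(1-p)e^{-\mathrm i\theta})^{-(M+1)}$. Taking $y=1-e^{2\mathrm i\theta}$ gives $\mathbb Ea(\xi_q)=e^{\mathrm i\theta(M+1-2q)}$.

Let $\nu$ have density $-a'/\cos\theta$ and an atom of mass $a(1)/\cos\theta$ at $1$. Then
$$\int\Pr(K\ge q)\,d\nu(p)=\frac{e^{\mathrm i\theta(M+1-2q)}}{\cos\theta}\quad(1\le q\le M),\qquad \|\nu\|\le\frac{1+2(M+1)\theta}{\cos^{M+3}\theta}\le CnD.$$

Fix an even $V$ with $|V|<M$ and put $q=(M-V)/2$. Then $\sigma(S)=\frac12(\mathbf 1[K\ge q]+\mathbf 1[K\ge q+1])$, so $\int\mathbb E_K\sigma(S)\,d\nu=e^{\mathrm i\theta V}$ exactly. For other values of $V$, the two sides differ by at most $1+\|\nu\|$. Average over $V$, use (3), and set $\nu_k=\nu/\rho$. $\square$

**Theorem 4.2 (Upper Bound for SCNNs).** *Let $f\in\mathcal P_n$ be $L$-Lipschitz, let $\epsilon,\delta\in(0,1)$, and put $B=1+A_{\epsilon/4}(f)$. Some SCNN with $g_i=\alpha_i\sigma$ and $|\alpha_i|\le1$ satisfies both (U) and (R), and has*
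$$\mathcal E\le B^2\operatorname{poly}(n,L,1/\epsilon,\log(1/\delta)).$$

*Proof.* The Jackson kernel of degree at most $D$ is nonnegative, has mass one, and has first absolute moment $O(1/D)$. Take $D=\lceil CnL/\epsilon\rceil$. Convolving in each coordinate then moves $f$ by at most $\epsilon/4$. Parseval and Cauchy–Schwarz, applied to this convolution, give
$$B\le2(2D+1)^{n/2}.\tag{4}$$
Apply the same convolution to a nearly optimal function in the definition of $A_{\epsilon/4}(f)$. We obtain a real trigonometric polynomial $F$ with
$$\|F-f\|_\infty\le\epsilon/2,\qquad \|F\|_A\le B,\qquad \hat F(k)=0\ \text{ for }\|k\|_\infty>D.\tag{5}$$

Let $r=2+\lceil\ln(1/\delta)\rceil$ and $M=2\lceil Cn^3D^2r\rceil$. Combine the measures of Lemma 5 with coefficients $\hat F(k)$ and take real parts. This gives a signed measure $\mu$ on neuron parameters, of total variation $\Gamma\le CnDB$. By (4), the function $\bar G(z)=\int\mathbb E\sigma(S)\,d\mu$ is within $\epsilon/4$ of $F(s(z)/M)$.

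Draw $N$ parameter vectors independently from $|\mu|/\Gamma$. Give them output weights $\pm\Gamma/N$, according to the sign of $\mu$. (If $\Gamma=0$, use the zero network.) Then
$$\sup_x|G(x)-f(x)|\le3\epsilon/4+\Delta_1+\Delta_2,$$
where
$$\Delta_1=\sup_x|G(x)-\bar G(X(x))|,\qquad \Delta_2=L\sup_x\|s(X(x))/M-x\|_1.$$

Given $U$, at most $(M+1)^n$ patterns occur. For each, $G[z]$ is an average of $N$ independent variables bounded by $\Gamma$, with mean $\bar G(z)$. Hoeffding's inequality and a union bound give
$$\|\Delta_1\|_{L^r}\le C\Gamma\sqrt{(r+n\ln(M+1))/N}.$$
By the Dvoretzky–Kiefer–Wolfowitz inequality [16], an empirical distribution function of $M$ samples has uniform error above $t$ with probability at most $2e^{-2Mt^2}$. Hence $\|\Delta_2\|_{L^r}\le CnL\sqrt{r/M}$.

Take $N=\lceil C(nDB)^2(r+n\ln(M+1))/\epsilon^2\rceil$. With large enough constants, $\Gamma/N\le1$ and $\|\Delta_1+\Delta_2\|_{L^r}\le\epsilon/12$. Fix parameter vectors for which the latter bound holds conditionally. This gives (R), since $r\ge2$. Markov's inequality gives (U), since $3^{-r}\le\delta$. $\square$

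### 4.3 BNNs and the Inequivalence between SCNNs and BNNs

For $x\in[0,1]$, put $r_l(x)=1$ if the $l$-th binary digit of $x$ is $0$, and $r_l(x)=-1$ otherwise. We use terminating expansions where possible, except that $1=0.11\ldots$. Thus
$$x=\tfrac12-\sum_{l\ge1}2^{-l-1}r_l(x).\tag{6}$$

**Definition 3.** A *BNN* has $m$ input wires $x_{\mathrm B}$, each carrying either a digit $r_l(x_j)$ or the constant $1$. It computes
$$G_{\mathrm B}(x)=\sum_{i=1}^N\alpha_i\sigma(w_i\cdot x_{\mathrm B}+b_i),\qquad w_i\in\{\pm1\}^m,\quad b_i\in\{\pm1\},\quad|\alpha_i|\le1.$$
Its energy is $N(m+1)$, with repeated wires counted separately. Its error is $\sup_{I_n}|G_{\mathrm B}-f|$.

This is the BNN of [1, Definition 3], with the input code specified as fixed-point binary.

**Lemma 6.** *Suppose that $\Psi(y)=\mathbb E\,\gamma(a\cdot y)$ for $y\in\{\pm1\}^d$. Here $(a,\gamma)$ is a random pair with $a\in\{-Q,\dots,Q\}^d$ and $\gamma:\mathbb Z\to[-B,B]$, where $Q,B\ge1$. For $\epsilon\le1$, some BNN on the digits $y$ approximates $\Psi$ within $\epsilon$ with energy $O(d^3Q^2B^2/\epsilon^2)$.*

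*Proof.* By Hoeffding's inequality and a union bound, some average of $R=\lceil4dB^2/\epsilon^2\rceil$ samples is everywhere within $\epsilon$ of $\Psi$.

Put each digit on $2Q$ wires and the constant on $2dQ$ wires. For any integer $|t|\le dQ$, suitable signs and bias $1$ produce the sum $2(a\cdot y-t)+1$. The neuron then outputs $\mathbf 1[a\cdot y\ge t]$. Each sample $\gamma(a\cdot y)$ is a combination of $2dQ+1$ such indicators, with coefficients at most $2B$ in absolute value. We obtain $R(2dQ+1)$ neurons on $4dQ$ wires, with $|\alpha_i|\le2B/R\le1$. $\square$

**Theorem 4.3 (Upper Bound for BNNs).** *Let $f\in\mathcal P_n$ be $L$-Lipschitz and let $0<\epsilon<1$. Some BNN has error at most $\epsilon$ and energy at most $(1+A_{\epsilon/4}(f))^2\operatorname{poly}(n,L,1/\epsilon)$.*

*Proof.* Take $F$ from (5). Let $\tilde x$ result from truncating (6) after $b=\lceil\log_2(2nL/\epsilon)\rceil$ digits in each coordinate. Then $|F(\tilde x)-f(x)|\le3\epsilon/4$.

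Write $F(\tilde x)=\sum_k|\hat F(k)|\cos(4\pi k\cdot\tilde x+\vartheta_k)$. Each cosine is a function of an integer linear form in the digits, with coefficients at most $D2^b$ in absolute value. Apply Lemma 6 with accuracy $\epsilon/4$. $\square$

For the separation, let $P\ge1$ be an integer and define
$$h_P(x)=2\operatorname{dist}(2^{2P+1}x,\mathbb Z)\prod_{l=1}^P r_{2l}(x),\qquad f_{n,P}(x)=\prod_{j=1}^n h_P(x_j).$$
The distance factor vanishes wherever one of the displayed digits jumps, and the first digit is not used. So $f_{n,P}$ extends to a $4^{P+1}$-Lipschitz member of $\mathcal P_n$.

**Theorem 4.4 (Inequivalence of SCNNs and BNNs).** *Let $0<\epsilon\le1/8$ and $0<\delta\le1/200$.*

*(i) A BNN approximates $f_{n,P}$ within $\epsilon$ with energy $O\big(n^3(P+\log(n/\epsilon))^3/\epsilon^2\big)$.*

*(ii) Every SCNN satisfying (U) or (R) for $f_{n,P}$ has energy at least $c\,2^{nP}/(nP)$.*

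*(iii) For $P=1$, some SCNN satisfies both criteria with energy at most $2^n\operatorname{poly}(n,1/\epsilon,\log(1/\delta))$.*

*Proof.* (i) Put $b=2P+1$. For $y\in[0,1]$ we have $2\operatorname{dist}(y,\mathbb Z)=1-|1-2y|$. Together with (6), this gives
$$2\operatorname{dist}(2^bx,\mathbb Z)=\frac12-\sum_{l\ge2}2^{-l}r_{b+1}(x)r_{b+l}(x).$$
Thus $h_P$ is a convex combination of signed parities of digits. Discard the terms with $l>l_0=\lceil\log_2(2n/\epsilon)\rceil$. This changes $f_{n,P}$ by at most $\epsilon/2$. The remaining product is a combination of parities of $n(b+l_0)$ digits, whose absolute coefficients sum to at most one. A parity is a function of the sum of its bits, so Lemma 6 applies with $Q=B=1$.

(ii) For $u,v\in\{0,1\}^{n\times P}$, define
$$x(u,v)_j=2^{-2P-2}+\sum_{l=1}^P(u_{jl}+v_{jl})2^{-2l-1}.$$
Digit $2l$ of this number is $u_{jl}v_{jl}$, and its distance factor equals one. Hence
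$$f_{n,P}(x(u,v))=(-1)^{u\cdot v}.\tag{7}$$
This is a Hadamard matrix, with operator norm $2^{nP/2}$. Each wave $e^{4\pi\mathrm ik\cdot x(u,v)}$ is a product of unimodular functions of $u$ and of $v$. Its average against (7) is therefore at most $2^{-nP/2}$ in modulus. A function within $\eta$ of $f_{n,P}$ has average at least $1-\eta$ against (7). It follows that
$$A_\eta(f_{n,P})\ge(1-\eta)2^{nP/2}.$$
Apply Theorem 4.1, using $6\epsilon+4\delta\le0.77$ and $N\le\mathcal E$.

(iii) Let $\psi$ be the tent of height one and half-width $1/16$, centered at zero and repeated with period $1/2$. Its Fourier coefficients are nonnegative. The function $h_1$ is the sum of four translates of $\psi$, spaced $1/8$ apart, with signs $+,+,-,-$. So $|\hat h_1(k)|$ equals $2\sqrt2\,\hat\psi(k)$ for odd $k$ and vanishes for even $k$. Since
$$\sum_{k\text{ odd}}\hat\psi(k)=\frac{\psi(0)-\psi(1/4)}2=\frac12,$$
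we obtain $\|h_1\|_A=\sqrt2$ and $\|f_{n,1}\|_A=2^{n/2}$. Apply Theorem 4.2. $\square$

## 5 Energy Complexity and Hardware Design Implications

### 5.1 Energy Complexity Analysis

**The direction that survives.** Suppose an SCNN of energy $\mathcal E$ satisfies (R) for an $L$-Lipschitz $f\in\mathcal P_n$. Theorems 4.1 and 4.3 give a deterministic BNN with uniform error $4\epsilon$ and energy $\mathcal E\operatorname{poly}(n,L,1/\epsilon)$. Under the hypotheses of Theorem 4.1(i), the same holds with error $24\epsilon+16\delta$ and an extra logarithmic factor.

**The largest possible gap.** Fix $\epsilon$ and $\delta$, and let $L$ be polynomial in $n$. By (4) and Theorem 4.2, every $L$-Lipschitz $f\in\mathcal P_n$ has SCNN energy $2^{O(n\log n)}$. With $P=\lceil\log_2n\rceil$, Theorem 4.4 gives SCNN energy $2^{\Omega(n\log n)}$ at BNN energy $O(n^3\log^3n)$. Up to the constant in the exponent, a target that is easy for BNNs can thus be as hard for SCNNs as any target in the class.

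**A weaker accuracy criterion.** One may ask only for a small failure probability at each input separately. We have the following partial result, which needs only inputs with four binary digits.

**Theorem 5.1.** *If $\Pr(|G(x)-f_{n,1}(x)|>1/2)\le\delta$ for each $x\in\{\frac1{16},\frac3{16},\frac5{16}\}^n$, then*
$$\mathcal E\ge\min\{2^{n-1},\,1/(16\delta)\}.$$

*Proof.* We use a standard rigidity argument; compare [17]. We may assume $\delta\le1/4$. Let $k\le n$ be the largest integer with $2^k\le1/(4\delta)$, and let $u,v\in\{0,1\}^n$ vanish after coordinate $k$.

The point $x(u,v)$ is the midpoint of $x(u,u)$ and $x(v,v)$. By (1) and (2), the random matrix $G[Z(x(u,u),x(v,v))]$ has rank at most $\mathcal E$, and each entry misses (7) by more than $1/2$ with probability at most $\delta$. Some outcome therefore has at most $\delta4^k\le2^k/4$ such entries.

Correct these entries. The resulting matrix has rank $R\le\mathcal E+2^k/4$, and its squared Frobenius distance from the Hadamard matrix is at most $4^k/4$. All singular values of the Hadamard matrix equal $2^{k/2}$, so this squared distance is at least $(2^k-R)2^k$. Hence $\mathcal E\ge2^{k-1}$. $\square$

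This bound is superpolynomial whenever $\delta=n^{-\omega(1)}$. We do not prove a superpolynomial bound for constant $\delta$ under this weaker criterion.

### 5.2 Hardware Design Implications

Wang et al. propose training a BNN and deploying it as an SCNN. Sending the BNN's own bits serially is always possible. Theorem 4.4 shows that replacing those bits by independent stochastic streams can cost exponential energy, even if the network is retrained with arbitrary activations.

The loss comes from the input code. Theorems 4.1(ii) and 5.1 use only (1) and (2). They therefore hold for any weight streams that are independent of the input streams, including deterministic ones. They also hold for multiplexer adders, since the select signals can be fixed along with $W$. In particular, they apply to a BNN that is itself fed the stochastic streams, as in the universality proof of [1].

A design that avoids these bounds must change something else, for example by adding a hidden layer, preprocessing the inputs nonlinearly, or using correlated input bits.

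## 6 Conclusion

For Lipschitz targets of period $1/2$, the minimum energy of a one-hidden-layer SCNN is the square of the approximate Fourier $\ell_1$ norm, up to polynomial factors and a constant factor in the accuracy. BNNs on fixed-point inputs attain the same bound and can beat it exponentially. For these targets and input codes, the equivalence proposed in [1] therefore holds in one direction only. A comparably sharp description for nonperiodic targets remains open, as does the case of constant pointwise failure probability.
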